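\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\renewcommand{\Pr}{{\bf Pr}}
\newcommand{\GF}{{\rm GF}}
\newcommand{\dnf}{{\rm dnf}}
\newcommand{\unsat}{{\rm unsat}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\poly}{{\rm poly}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\TT}{{\cal T}}

\begin{document}

\title{Almost Optimal Lower Bounds for Testing DNF}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove almost tight lower bounds on the number of queries needed to test $s$-term DNF under the uniform distribution. For every $\delta>0$ there is a constant $\epsilon>0$ such that every adaptive two-sided $\epsilon$-tester makes at least
$$s^{1-\delta}$$
queries. For every $\epsilon\le 1/\poly(\log s)$, every $\epsilon$-tester makes
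$$\tilde\Omega\left(\frac{s}{\epsilon}\right)$$
queries, which matches the $\tilde O(s/\epsilon)$ tester of Bshouty~\cite{Bsh20}. The best previous lower bound was $\Omega(\log s\log\log s+1/\epsilon)$.

The same reductions show that, unlike $s$-sparse polynomials, $s$-term DNF cannot be tested or properly learned in quasi-polynomial time for every constant $\epsilon$, unless NP has subexponential-time randomized algorithms.
\end{abstract}

\section{Introduction}

This paper is about testing and properly learning DNF formulas. A term is a conjunction of literals, and a Boolean function is an $s$-term DNF if it is a disjunction of at most $s$ terms.

Our starting point is the other basic class of depth two, the $s$-sparse polynomials over $\GF(2)$. For that class Bshouty~\cite{Bsh22} gave a polynomial-time proper learning algorithm, and a polynomial-time tester that makes $\tilde O(s/\epsilon)$ queries when $\epsilon<s^{-3.404}$. Bshouty and Haddad~\cite{BH26} reduced the number of queries to $O(1/\epsilon)$ when $\epsilon<s^{-8.422}$. For $s$-term DNF, the known testers run in exponential time, and the known upper and lower bounds on the number of queries are exponentially far apart as functions of $s$. We close this gap up to lower order factors, and we show that a polynomial running time cannot be expected.

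\subsection{Property Testing}

Two Boolean functions on $\{0,1\}^n$ are {\it $\epsilon$-close} if they disagree on at most an $\epsilon$ fraction of the points, and {\it $\epsilon$-far} otherwise. An {\it $\epsilon$-tester} for $s$-term DNF is a randomized algorithm with black-box access to a function $f$. With probability at least $2/3$, it accepts if $f$ is an $s$-term DNF, and it rejects if $f$ is $\epsilon$-far from every $s$-term DNF. The tester may be adaptive and may err on both sides.

Parnas, Ron and Samorodnitsky~\cite{PRS02} gave a tester for monotone $s$-term DNF and asked about general DNF. Diakonikolas et al.~\cite{DLM07} gave a tester for general DNF that makes $\tilde O(s^4/\epsilon^2)$ queries. Chakraborty, Garc\'ia-Soriano and Matsliah~\cite{CGM11} improved this to $\tilde O(s/\epsilon^2)$, and Bshouty~\cite{Bsh20} improved it to $\tilde O(s/\epsilon)$. Recently, Chen et al.~\cite{CPPS26} showed that $\poly(s/\epsilon)$ queries suffice even with relative error.

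In the other direction, \cite{DLM07} proved the lower bound $\Omega(\log s/\log\log s)$, and \cite{BBM12,CGM11} proved $\Omega(\log s)$. Sa\u{g}lam's $\Omega(k\log k)$ bound for parities of $k$ variables~\cite{Sag18} raises this to $\Omega(\log s\log\log s)$.\footnote{The introduction of~\cite{Bsh20} lists $s$-term DNF among the classes for which~\cite{Sag18} implies near optimality. A parity of $k$ variables needs $2^{k-1}$ terms, so for DNF that bound applies only with $k=O(\log s)$.} The bound $\Omega(1/\epsilon)$ follows from~\cite{BG22}. These results leave open the possibility that $\poly(\log s)/\epsilon$ queries suffice. We prove

\begin{theorem}\label{one}
For every $0<\delta<1$ there is a constant $\epsilon>0$ such that, for all large enough $s$ and all $n\ge s^{\delta}$, every $\epsilon$-tester for $s$-term DNF over $n$ variables makes at least $s^{1-\delta}$ queries.
\end{theorem}

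For slightly smaller $\epsilon$ we get the right dependence on both parameters.

\begin{theorem}\label{two}
There is a constant $C$ such that, for all large enough $s$, all $\epsilon\le 1/\log^C s$ and all $n\ge\log(s/\epsilon)$, every $\epsilon$-tester for $s$-term DNF over $n$ variables makes at least
$$\frac{s}{\epsilon}\cdot\frac{1}{\log^C s\cdot\log^2(1/\epsilon)}$$
queries.

In particular, by~\cite{Bsh20}, the query complexity in this range is $\tilde\Theta(s/\epsilon)$.
\end{theorem}

Together, the two theorems give the lower bound $(s/\epsilon)^{1-\delta}$ for all $\epsilon$ below a constant that depends only on $\delta$. The second factor in Theorem~\ref{two} must depend on $\epsilon$, because $O(1/\epsilon)$ queries suffice once $\epsilon$ is small enough as a function of $s$~\cite{BH26}. Theorem~\ref{two} shows that, in contrast to sparse polynomials, this does not happen for any $\epsilon=1/\poly(s)$.

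We do not know whether one fixed $\epsilon$ already forces $s^{1-o(1)}$ queries. Our proofs do not apply to monotone DNF.

\subsection{Learning}

A learning algorithm has black-box access to an $s$-term DNF $f$ and, with probability at least $2/3$, outputs a hypothesis that is $\epsilon$-close to $f$. We call it {\it proper} if the hypothesis is a DNF with at most $s$ terms. A proper learning algorithm yields a tester~\cite{GGR98}, and the polynomial-time testers for sparse polynomials in~\cite{DLMSW11,Bsh20,Bsh22} are built on proper learning algorithms. Diakonikolas et al.~\cite{DLMSW11} asked whether this approach gives time-efficient testers for other natural classes.

Jackson~\cite{Jac97} gave a non-proper learning algorithm for DNF that runs in polynomial time. Verbeurgt~\cite{Ver90} gave a quasi-polynomial-time algorithm whose hypothesis is a DNF that may have more than $s$ terms. Hardness results for proper learning under arbitrary distributions appear in~\cite{Fel09,KST23}. Under the uniform distribution, hardness follows from the hardness of minimizing a DNF given by its truth table~\cite{AHMPS08,Fel09}. That argument takes $\epsilon$ smaller than the weight of one entry of the table, so $\epsilon<1/s$. We prove hardness for constant $\epsilon$.

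\begin{theorem}\label{three}
The following hold under the uniform distribution, with black-box queries.
\begin{enumerate}
\item Suppose ${\rm NP}\not\subseteq{\rm BPTIME}(2^{N^a})$ for some $a>0$. Then for every $\beta\ge1$ there is a constant $\epsilon>0$ for which $s$-term DNF can be neither tested nor properly learned in time $2^{O(\log^\beta(ns))}$.
\item Suppose ${\rm NP}\not\subseteq{\rm BPP}$. Then there is a constant $C$ such that, for $\epsilon=1/\log^Cs$, $s$-term DNF can be neither tested nor properly learned in time $\poly(n,s)$.
\end{enumerate}
\end{theorem}

\section{Techniques}

This section outlines the proofs and says where their ingredients come from.

\subsection{From Formulas to DNF}

Finding a smallest DNF is a set cover problem. We encode a 3-CNF formula $\Phi$ by a set $S\subseteq\{0,1\}^k$, with a subcube for each literal and a point for each clause. The number of terms needed for $S$ then measures how far $\Phi$ is from being satisfiable. Such encodings are used in the NP-hardness proofs for DNF minimization~\cite{Gim65,AHMPS08,Fel09}. From these works we take Gimpel's way of removing ``don't care'' points, and the use of set systems with small intersections.

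For a testing lower bound, $|S|$ has to be proportional to the size of $\Phi$, and $2^k$ must not be much larger than $|S|$. We achieve both when $\Phi$ has a {\it layout}. This is a placement of its variables on a cube, with few variables at each point, in which the variables of every clause are close to each other.

\subsection{From Exact Size to Constant Distance}

The main obstacle is that a small error can save many terms. Blais and Tan~\cite{BT15} showed that the parity of $k$ variables is $\epsilon$-close to a DNF with about $2^{(1-2\epsilon)k}$ terms, and that every function is $\epsilon$-close to a DNF with $O_\epsilon(2^k/\log k)$ terms. The savings come from terms that share their errors. So for a dense set $S$, a gap in the exact size need not survive approximation. On the other hand, a sparse set is close to the empty set.

We keep $S$ sparse, and we take the OR of about $2^k/|S|$ copies of $S$ on disjoint blocks of variables. We then prove a direct sum lemma. It says that if every point of the cube has $O(1)$ neighbors in $S$, then approximating the OR to a small constant error needs almost as many terms as computing every copy {\it exactly}.

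The proof is a charging argument. Suppose a term covers a point of one copy by a $t$-dimensional subcube that is not contained in $S$. Then it creates $\Omega(t)$ errors near that point. Since terms can be assumed to be short, it touches only $O(t)$ blocks, and so each of these errors is shared by only $O(t)$ points. The two factors cancel. The counting of blocks is similar to the counting of critical variables by Paturi, Pudl\'ak and Zane~\cite{PPZ99}.

\subsection{The Hard Instances}

We use a linear-size circuit whose output is at least twice as long as its input and is $K$-wise independent. The formula $\Phi_b$ says that the circuit outputs $b$. It is satisfiable if $b$ is an output of the circuit, and it is usually far from satisfiable if $b$ is uniform. Reading $K$ bits of $b$ does not distinguish the two cases. Bounded independence is used in a similar way in~\cite{BOT02,BHR05}.

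For Theorem~\ref{one} the circuit needs a layout on $\{0,1\}^m$ with wires of constant length, and $K$ has to be $2^{(1-\delta)m}$. We build it in the style of a Tanner code~\cite{Tan81}, from random polynomials on the axis-parallel lines of a grid.

For Theorem~\ref{two} we can afford polylogarithmic losses. So we take any such circuit and route its wires through the cube, and we do not need the direct sum lemma. To gain the factor $1/\epsilon$, we replace each point by a cube with about $1/\epsilon$ points, and we record each bit of $b$ by removing one point at a hidden location.

\section{Definitions and Preliminary Results}\label{prelim}

Logarithms are in base $2$, $\dist$ is the Hamming distance, $\mu$ is the uniform measure, and $H_2$ is the binary entropy function. Two points are {\it neighbors} if they are at distance $1$. We identify a Boolean function with its set of satisfying assignments, and a term with a subcube. For $S\subseteq\{0,1\}^k$, let $\dnf(S)$ be the least number of subcubes whose union is $S$. We say that $S$ is {\it $D$-thin} if every point of $\{0,1\}^k$, whether it is in $S$ or not, has at most $D$ neighbors in $S$.

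Adding irrelevant variables does not change the distance of a function from the class of $s$-term DNF, since they can be fixed in an approximating DNF. So a lower bound for $n$ variables also holds for more variables.

A {\it formula} $\Phi$ over a nonempty set of variables $Z$ is a set of clauses, each consisting of one, two or three literals. It is {\it $i$-bounded} if every variable occurs in at most $i$ clauses. Let $\unsat(\Phi)$ be the least number of clauses violated by an assignment. An {\it $(m,\lambda,L)$-layout} of $\Phi$ is a map $\pi:Z\to\{0,1\}^m$ such that
\begin{itemize}
\item $\dist(\pi(z),\pi(z'))\le\lambda$ whenever $z$ and $z'$ occur in a common clause, and
\item at most $L$ variables are mapped to each point.
\end{itemize}
We allow $m=0$. For a literal $u$, $\pi(u)$ is the image of its variable. When $m$ is fixed, the {\it position} of a string is its first $m$ coordinates. A ball of radius $\rho$ in $\{0,1\}^m$ has at most $(m+1)^\rho$ points.

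Throughout the paper,
$$B=32,\qquad J=4B+6,\qquad c_0=J^2.$$
The following is the usual greedy construction of a design.

\begin{lemma}\label{design}
Let $g\ge2$ be an integer and let $w$ be a positive multiple of $c_0$. There are $g^w$ subsets of $[w(2g)^{c_0}]$, each with $w$ elements, such that any two share at most $w/c_0$ elements.
\end{lemma}
\begin{proof}
Let $a=(2g)^{c_0}$. A word in $[a]^w$ agrees in at least $w/c_0$ places with at most $2^wa^{w-w/c_0}$ words. So we can greedily choose $a^{w/c_0}/2^w=g^w$ words, any two of which agree in fewer than $w/c_0$ places. Map the word $x$ to the set $\{(i,x_i):i\in[w]\}$.
\end{proof}

\subsection{From Formulas to Thin Sets}

We start with a reduction to the exact DNF size.

\begin{lemma}\label{embed}
Let $\lambda\ge1$ be an integer and let $\rho=(J+2)B\lambda$. Let $\Phi$ be a $31$-bounded formula over $Z$ with an $(m,\lambda,L)$-layout. Let $g$ and $w$ be as in Lemma~\ref{design}, and suppose that
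$$g^w\ge 2L(m+1)^\rho\qquad\mbox{and}\qquad k\ge m+w(2g)^{c_0}+2.$$
Put $d=B(\lambda+2w)$. In time $2^{O(k)}$ one can construct a set $S\subseteq\{0,1\}^k$ and an integer $\sigma$ such that
\begin{enumerate}
\item\label{e1} $|Z|\le\sigma\le|S|\le B\sigma$ and $|S|\le2^{d+2}|Z|$.
\item\label{e2} $S$ is $(Jd+2)$-thin, and every subcube contained in $S$ has fewer than $\rho$ free position coordinates.
\item\label{e3} If $\Phi$ is satisfiable, then $\dnf(S)\le\sigma$.
\item\label{e4} $\dnf(S)\ge\sigma+\unsat(\Phi)/B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Add to $\Phi$ the clause $\{z,\bar z\}$ for every $z\in Z$. This does not change $\unsat(\Phi)$. Now $\Phi$ is $B$-bounded and $|Z|\le|\Phi|\le B|Z|$.

Let $r=k-m-2$. We write a point of $\{0,1\}^{m+r}$ as $(a,A)$, where $a$ is its position and $A\subseteq[r]$. Give each literal $u$ a set $A_u\subseteq[r]$ from Lemma~\ref{design}, so that distinct literals $u,v$ with $\dist(\pi(u),\pi(v))\le\rho$ get different sets. This can be done greedily, because a ball of radius $\rho$ holds at most $2L(m+1)^\rho$ literals.

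Choose one literal $u_C$ in each clause $C$, and define
$$p_u=(\pi(u),A_u),\qquad p_C=\Big(\pi(u_C),\ \bigcup_{v\in C}A_v\Big).$$
We call the points $p_C$ {\it clause points}. Let $T_u$ be the smallest subcube that contains $p_u$ and all the points $p_C$ with $u\in C$. There are at most $B$ such clauses. Each of their points differs from $p_u$ in at most $\lambda$ position coordinates and at most $2w$ other coordinates. So $T_u$ has dimension at most $d$, it has at most $B\lambda$ free position coordinates, and every $(a,A)\in T_u$ satisfies
\begin{equation}\label{inT}
\dist(a,\pi(u))\le B\lambda,\qquad A_u\subseteq A,\qquad |A|\le(2B+1)w.
\end{equation}

Let $U=\bigcup_uT_u$, and let $F$ be the set of points of $U$ that are not clause points. For $y\in F$, let $y^*=(y,01)$ if $y$ has even weight, and $y^*=(y,10)$ otherwise. Define
$$S=(U\times\{00\})\cup\{y^*:y\in F\},\qquad\sigma=|Z|+|F|.$$
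The only neighbor of $y^*$ in $S$ is $(y,00)$. We need three facts.

\medskip\noindent
(a) {\it If $A_u\subseteq\bigcup_{v\in C}A_v$ and $\dist(\pi(u),\pi(u_C))\le\rho-\lambda$, then $u\in C$.}

Otherwise $A_v\ne A_u$ for every $v\in C$, and the union contains at most $3w/c_0<w$ elements of $A_u$. It follows from (a) that distinct clauses have distinct clause points.

\medskip\noindent
(b) {\it Every point $y\in\{0,1\}^{m+r}$ has fewer than $Jd$ neighbors in $U$. Fewer than $JB\lambda$ of them differ from $y$ in a position coordinate.}

Each $T_u$ contains at most $d$ neighbors of $y$, and at most $B\lambda$ of them differ from $y$ in a position coordinate. So it is enough to show that fewer than $J$ of the subcubes $T_u$ are within distance $1$ of $y=(a,A)$. Suppose $J$ of them are. By~(\ref{inT}), the images of their literals are within distance $2B\lambda+2\le\rho$ of each other, so their sets $A_u$ are distinct. Also by~(\ref{inT}), $|A|\le(2B+2)w$, and $A$ contains at least $w-1\ge w/2$ elements of each of these sets. Inclusion-exclusion gives
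$$|A|\ge\frac{Jw}{2}-{J\choose2}\frac{w}{c_0}\ge\frac{(J-1)w}{2}>(2B+2)w,$$
a contradiction.

\medskip\noindent
(c) {\it For every subcube $T\subseteq U$ there is a literal that belongs to every clause $C$ with $p_C\in T$.}

Let $(a,A)$ be the point of $T$ whose free coordinates are all $0$, and choose $u$ with $(a,A)\in T_u$. Suppose $p_C\in T$. Then $A_u\subseteq A\subseteq\bigcup_{v\in C}A_v$. By (b), $T$ has fewer than $JB\lambda$ free position coordinates, so $\dist(\pi(u),\pi(u_C))\le B\lambda+JB\lambda\le\rho-\lambda$. By (a), $u\in C$.

\medskip
Item~\ref{e1} follows from $|S|=|\Phi|+2|F|$ and $|S|\le2|U|\le 4|Z|2^d$. Item~\ref{e2} follows from (b), since $S\subseteq U\times\{0,1\}^2$.

For item~\ref{e3}, fix a satisfying assignment. The $|Z|$ subcubes $T_u\times\{00\}$ of the true literals cover all the points $(p_C,00)$. The $|F|$ edges $\{(y,00),y^*\}$ cover the rest of $S$.

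For item~\ref{e4}, write $S$ as a union of $\dnf(S)$ subcubes. A subcube that contains $y^*$ is contained in $\{(y,00),y^*\}$. So there are at least $|F|$ such subcubes, and they contain no point $(p_C,00)$. The other subcubes lie in $U\times\{00\}$. By (c), there is a set $H$ of at most $\dnf(S)-|F|$ literals that meets every clause. It contains a literal of every variable, because of the clauses $\{z,\bar z\}$. Hence at most $\dnf(S)-\sigma$ variables have both literals in $H$. Assign each variable so that one of its literals in $H$ is true. Every violated clause contains a variable with both literals in $H$. Therefore $\unsat(\Phi)\le B(\dnf(S)-\sigma)$.
\end{proof}

In this construction, adding a unit clause to $\Phi$ removes exactly one point from $S$.

\begin{lemma}\label{unit}
In Lemma~\ref{embed}, suppose $\Phi$ is $30$-bounded and has no unit clause. There are points $\omega_u,\omega'_u\in S$ for every literal $u$, all distinct, such that $\omega'_u$ is the only neighbor of $\omega_u$ in $S$ and the following holds. For every set $W$ of unit clauses on distinct variables, the construction for $\Phi\cup W$, with the same choices, gives the set $S\setminus\{\omega_u:\{u\}\in W\}$ and the integer $\sigma-|W|$.
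\end{lemma}
\begin{proof}
Distinct literals whose images are within distance $\rho$ have different sets. So the points $p_u$ are distinct. For the same reason, the set in the point of a clause with at least two literals has more than $w$ elements. Hence $p_u\in F$ for every $u$. Let $\omega_u=p_u^*$ and $\omega'_u=(p_u,00)$. The point of the clause $\{u\}$ is $p_u$, which is already in $T_u$. So adding this clause does not change $U$, and its only effect is to remove $p_u$ from $F$.
\end{proof}

\subsection{A Direct Sum Lemma}

For $S\subseteq\{0,1\}^k$, let $S^{\vee M}$ be the function of $M$ blocks $x=(x^{(1)},\ldots,x^{(M)})$, each with $k$ variables, that is equal to $1$ if and only if $x^{(j)}\in S$ for some $j$.

\begin{lemma}\label{direct}
For every integer $D\ge1$ and every $\gamma>0$ there is $\epsilon>0$ such that the following holds for all large enough $k$. Let $S\subseteq\{0,1\}^k$ be $D$-thin, and let $M\ge2$ satisfy
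$$\frac{2^k}{8B}\le M|S|\le\frac{2^k}{2}.$$
If $S^{\vee M}$ is $\epsilon$-close to an $s$-term DNF, where $s\le2^k$, then
$$\dnf(S)\le\frac sM+\gamma|S|.$$
\end{lemma}
\begin{proof}
Let $\epsilon=2^{-\tau}$, where the positive integer $\tau$ is chosen at the end, and let $k>2D+\tau$. Put $f=S^{\vee M}$ and $\eta=|S|/2^k$. Then $M\eta\le1/2$ and $\eta\le1/4$.

Delete from the approximating DNF all the terms with more than $k+\tau$ literals. They cover a set of measure at most $s2^{-k-\tau}\le\epsilon$. So the remaining DNF $h$ is $2\epsilon$-close to $f$. Let
$$E=\{x:f(x)=0,\ h(x)=1\}.$$
Then $\mu(E)\le2\epsilon$.

For a term $T$ of $h$, let $T_j\subseteq\{0,1\}^k$ be its projection on block $j$. Let $\TT_j$ be the family of those projections $T_j$ that are contained in $S$, and let $S_j$ be the set of points of $S$ that $\TT_j$ does not cover. Then $\dnf(S)\le|\TT_j|+|S_j|$ for every $j$.

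If $T_j\subseteq S$, then $T_j$ has dimension at most $D$, so $T$ has at least $k-D$ literals in block $j$. Since $2(k-D)>k+\tau$, each term contributes to at most one family. Thus $\sum_j|\TT_j|\le s$.

Let $X_j$ be the set of all $x$ such that $x^{(j)}\in S_j$ and $x^{(i)}\notin S$ for all $i\ne j$. These sets are disjoint, and
$$\mu(X_j)=|S_j|2^{-k}(1-\eta)^{M-1}\ge|S_j|2^{-k-1}.$$
Let $X=\bigcup_jX_j$. Averaging over $j$ gives
\begin{equation}\label{avg}
\dnf(S)\le\frac sM+\frac{2^{k+1}}{M}\mu(X)\le\frac sM+16B|S|\,\mu(X).
\end{equation}
To bound $\mu(X)$, we divide the points $x\in X_j$ into three types.

\medskip\noindent
{\it Type 1: $h(x)=0$.} Since $f(x)=1$, these points have total measure at most $2\epsilon$.

\medskip\noindent
{\it Type 2: $x$ satisfies a term of $h$ that has no literal in block $j$.} Replacing $x^{(j)}$ by any point outside $S$ gives a point of $E$. So the points of type 2 in $X_j$ have measure at most $\mu(E)\eta/(1-\eta)$. Summed over $j$, this is at most $2\epsilon$.

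\medskip\noindent
{\it Type 3: all other points.} Choose a term $T$ of $h$ that $x$ satisfies, and let $t$ be the dimension of $T_j$. Since $x^{(j)}\in T_j\cap S_j$, we have $T_j\not\subseteq S$ and $t\ge1$. The term $T$ has $k-t$ literals in block $j$, and hence at most $t+\tau$ other literals. So it has literals in at most $t+\tau+1$ blocks.

We define a set $N(x)\subseteq T_j\setminus S$. If $t>2D$, it consists of all the neighbors of $x^{(j)}$ in $T_j\setminus S$. There are at least $t-D\ge t/2$ of them. If $t\le2D$, it consists of one point of $T_j\setminus S$ that is nearest to $x^{(j)}$. In both cases,
\begin{equation}\label{Nx}
|N(x)|\ge\frac{t}{2D}.
\end{equation}
Also, from each $z\in N(x)$ there is a path of length at most $2D$ to $x^{(j)}$, all of whose points other than $z$ are in $S$. Since $S$ is $D$-thin, at most $D'=(D+1)^{2D}$ points can be reached from a given $z$ by such paths.

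For each $z\in N(x)$, let $x$ send a charge of $1/|N(x)|$ to the point $x'$ that is obtained from $x$ by replacing $x^{(j)}$ with $z$. Each point of type 3 sends a total charge of $1$. No block of $x'$ is in $S$, and $x'$ satisfies $T$, so $x'\in E$.

We now bound the charge received by a point $x'\in E$. Let $I(x')$ be the set of blocks $i$ such that {\it every} term of $h$ satisfied by $x'$ has a literal in block $i$. Suppose $x\in X_j$ sends a charge to $x'$, with $T$ and $t$ as above. A term that is satisfied by $x'$ and has no literal in block $j$ would also be satisfied by $x$. Since $x$ is not of type 2, it follows that $j\in I(x')$. Since $x'$ satisfies $T$, by~(\ref{Nx}),
$$|I(x')|\le t+\tau+1\le(\tau+2)t\le2D(\tau+2)|N(x)|.$$
So the charge that $x$ sends to $x'$ is at most $2D(\tau+2)/|I(x')|$. For each $j\in I(x')$, at most $D'$ points of $X_j$ send a charge to $x'$. Hence $x'$ receives at most $2DD'(\tau+2)$ in total. Therefore the points of type 3 have measure at most $2DD'(\tau+2)\mu(E)$.

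\medskip
Adding the three bounds,
$$\mu(X)\le\big(4+4DD'(\tau+2)\big)2^{-\tau}.$$
Choose $\tau$ so that the right side is at most $\gamma/(16B)$. The lemma now follows from~(\ref{avg}).
\end{proof}

\subsection{The Reduction}

Lemmas~\ref{embed} and~\ref{direct} together give a reduction to testing with constant $\epsilon$.

\begin{lemma}\label{reduction}
For all integers $\lambda,\beta\ge1$ and all $0<\alpha,\gamma<1$ there is $\epsilon>0$ such that the following holds for all large enough $s$. Let $\Phi$ be a $31$-bounded formula over $Z$ with an $(m,\lambda,\log^\beta s)$-layout, where $m\le(1-\alpha)\log s$. Then Lemma~\ref{embed} applies with
$$k=\lceil\log(2Bs)\rceil,\qquad g=\lceil k^{1/(2c_0)}\rceil,\qquad w=2c_0(\beta+\rho+1).$$
Let $S$ and $\sigma$ be its output, and let $M=\lfloor s/\sigma\rfloor$.
\begin{enumerate}
\item If $\Phi$ is satisfiable, then $S^{\vee M}$ is an $s$-term DNF.
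\item If $\unsat(\Phi)\ge\gamma|Z|$, then $S^{\vee M}$ is $\epsilon$-far from every $s$-term DNF.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $g^w\ge k^{\beta+\rho+1}\ge2(\log^\beta s)(m+1)^\rho$. Also $w(2g)^{c_0}=O(\sqrt k)$, while $k-m\ge\alpha\log s$. So Lemma~\ref{embed} applies, and $d$ and $D=Jd+2$ are constants. If $\Phi$ is satisfiable, then $S^{\vee M}$ has a DNF with at most $M\sigma\le s$ terms.

Since $\sigma\le2^{d+2}|Z|\le2^{d+2}s^{1-\alpha}\log^\beta s$, the number $M$ tends to infinity with $s$. By item~\ref{e1} of Lemma~\ref{embed},
$$\frac{2^k}{8B}\le\frac s2\le M\sigma\le M|S|\le BM\sigma\le Bs\le\frac{2^k}2.$$
Let $\epsilon$ be given by Lemma~\ref{direct} for $D$ and $\gamma'=\gamma/(2^{d+4}B)$, and let $s$ be so large that $M\ge1/\gamma'$. If $S^{\vee M}$ is $\epsilon$-close to an $s$-term DNF, then
$$\dnf(S)\le\frac sM+\gamma'|S|\le\sigma+\frac\sigma M+\gamma'|S|\le\sigma+2\gamma'|S|\le\sigma+\frac{\gamma|Z|}{2B}.$$
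By item~\ref{e4} of Lemma~\ref{embed}, $\unsat(\Phi)\le\gamma|Z|/2$.
\end{proof}

\section{The Lower Bound for Constant $\epsilon$}

In this section we construct the hard formulas and prove Theorem~\ref{one}.

\subsection{Generators}

In a {\it circuit}, each node is either an input or a gate that computes an arbitrary function of one or two earlier nodes. Each node feeds at most two gates. Larger fan-out can be simulated by adding at most one copy gate per wire. A {\it $(K,\kappa)$-generator} is a circuit with $R$ distinct output nodes $o_1,\ldots,o_R$, at most $R/2$ inputs and at most $\kappa R$ nodes, such that on a uniform input any set of at most $K$ outputs is uniformly distributed.

An adaptive algorithm that reads at most $K$ bits of a string $b\in\{0,1\}^R$ accepts with the same probability when $b$ is uniform and when $b$ is the output of the generator on a uniform input. This is because, once its coins are fixed, each leaf of its decision tree is reached with the same probability in the two cases.

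The {\it formula of a circuit} has one variable for each node. For each gate and each assignment to its predecessors, it has a clause that forbids the wrong value of the gate. This formula $\Phi$ is $12$-bounded and has no unit clause. For $b\in\{0,1\}^R$, let $W_b$ be the set of the $R$ unit clauses that say $o_j=b_j$.

\begin{lemma}\label{count}
For every $\kappa$ there is $0<\gamma<1$ such that the following holds for the formula $\Phi$ of every $(K,\kappa)$-generator, where $Z$ is the set of nodes. If $b$ is an output of the generator, then $\Phi\cup W_b$ is satisfiable. If $b$ is uniform, then $\unsat(\Phi\cup W_b)\ge\gamma|Z|$ with probability at least $1-2^{-R/4}$.
\end{lemma}
\begin{proof}
The first statement is clear. Suppose an assignment violates fewer than $\gamma|Z|$ clauses of $\Phi\cup W_b$. Then there are fewer than $\gamma|Z|$ faults, where a fault is a gate whose value is wrong or an index $j$ with $o_j\ne b_j$. The values of the inputs and the set of faults determine $b$. So the number of such strings $b$ is at most
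$$2^{R/2}\sum_{i\le\gamma|Z|}{2|Z|\choose i}\le2^{R/2+2\kappa RH_2(\gamma/2)}.$$
This is at most $2^{3R/4}$ when $H_2(\gamma/2)\le1/(8\kappa)$.
\end{proof}

\subsection{A Generator on the Cube}

We use two known results. Spielman~\cite{Spi96} showed that there is a constant $\delta_0>0$ such that, for all large $\nu$, some binary linear code of dimension $\nu$, length $O(\nu)$ and relative distance at least $\delta_0$ can be encoded with $O(\nu)$ XOR gates. The transposition principle~\cite[Chapter 13]{BCS97} says that if a linear map with $N$ inputs and $N'$ outputs is computed with $G$ XOR gates, then its transpose is computed with $O(G+N+N')$ XOR gates.

The next lemma gives a resilient function~\cite{CGH85} of linear size. Transposed linear-size codes are used in the same way in~\cite{IKOS08}.

\begin{lemma}\label{resilient}
Let $t\ge2/(\delta\delta_0)$ be an integer. For all large $\nu$ there is a linear map $\Psi:(\{0,1\}^t)^\nu\to\{0,1\}^\nu$, computed with $O(t\nu)$ XOR gates, whose value is uniform whenever at least $\delta\nu$ of its $\nu$ arguments are independent and uniform and the others are fixed.
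\end{lemma}
\begin{proof}
Define a linear map $\Lambda:\{0,1\}^\nu\to(\{0,1\}^t)^\nu$ by letting each of its $t\nu$ output bits be an independently chosen random coordinate of Spielman's encoding. For a nonzero message and a set $I\subseteq[\nu]$ with $|I|\ge\delta\nu$, the probability that all the blocks in $I$ are zero is at most $(1-\delta_0)^{t\delta\nu}<4^{-\nu}$. By the union bound, we can fix $\Lambda$ so that its projection on every such $I$ is injective. Let $\Psi$ be the transpose of $\Lambda$. The restriction of $\Psi$ to the arguments in $I$ is then onto.
\end{proof}

Let $\F$ be a finite field. A {\it line} in $\F^\nu$ is a set obtained by fixing all the coordinates but one. Given $X\subseteq\F^\nu$ and an integer $\Delta\ge1$, call a line {\it heavy} if it contains more than $\Delta$ points of $X$.

\begin{lemma}\label{heavy}
Let $X\subseteq\F^\nu$ be nonempty and let $j$ be a real number. If every point of $X$ lies on at least $j$ heavy lines, then $|X|\ge(\Delta+1)^j$.
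\end{lemma}
\begin{proof}
We use induction on $\nu$. If $\nu=0$, then $j\le0$ and the claim holds. Otherwise, split $X$ into slices according to the last coordinate. If no line in the last direction is heavy, apply the induction hypothesis with $j$ to one nonempty slice. If some line in the last direction is heavy, then at least $\Delta+1$ slices are nonempty. Apply the induction hypothesis with $j-1$ to each of them.
\end{proof}

\begin{lemma}\label{cubegen}
For every $0<\delta<1/2$ there are integers $t$ and $\kappa$ such that, for every large enough multiple $m$ of $t$, there is a $(2^{(1-2\delta)m},\kappa)$-generator with at least $2^m$ outputs whose formula has an $(m,2t,\kappa m)$-layout.
\end{lemma}
\begin{proof}
Choose $t\ge2/(\delta\delta_0)$ so large that $q=2^t$ satisfies $q/(2t)\ge q^{1-\delta}$. Let $\Delta=\lfloor q/(2t)\rfloor$, so that $\Delta\ge1$ and $\Delta+1\ge q^{1-\delta}$. Let $\F=\GF(q)$ and $\nu=m/t$. We identify $\F$ with $\{0,1\}^t$ and $\F^\nu$ with $\{0,1\}^m$.

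The input of the generator consists of a univariate polynomial over $\F$ of degree less than $\Delta$ for each line in $\F^\nu$. For $a\in\F^\nu$ and $i\in[\nu]$, let $\xi_i(a)$ be the value at $a_i$ of the polynomial of the line through $a$ in direction $i$. At each point $a$, the generator outputs the $\nu$ bits
$$\Psi(\xi_1(a),\ldots,\xi_\nu(a)).$$
There are $R=\nu q^\nu$ outputs and $\nu q^{\nu-1}\Delta t\le R/2$ inputs.

Each line needs a circuit of constant size to compute all the values of its polynomial. We place this circuit and its inputs at one point of the line. The circuit for $\Psi$ that belongs to $a$ is placed at $a$. A copy gate is placed with the node that it copies. Each point lies on $\nu$ lines, so it holds $O(\nu)$ nodes, and there are $O(R)$ nodes in total. Every wire joins points at distance at most $t$. So two variables of a clause are at distance at most $2t$.

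It remains to show that if $X\subseteq\F^\nu$ and $|X|\le2^{(1-2\delta)m}$, then the outputs at the points of $X$ are jointly uniform. We use induction on $|X|$. Let $X$ be nonempty. Since
$$|X|<q^{(1-\delta)^2\nu}\le(\Delta+1)^{(1-\delta)\nu},$$
Lemma~\ref{heavy} gives a point $a\in X$ that lies on more than $\delta\nu$ lines that are not heavy. Let $I$ be the set of their directions. The values of a random polynomial of degree less than $\Delta$ at up to $\Delta$ points are independent and uniform, and different lines have independent polynomials. So the values $\xi_i(a)$, $i\in I$, are jointly uniform even when we condition on all the other values $\xi_{i'}(a')$ with $a'\in X$. By Lemma~\ref{resilient}, the output at $a$ is uniform and independent of the outputs at $X\setminus\{a\}$. Now apply the induction hypothesis to $X\setminus\{a\}$.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{one}]
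Let $\alpha=\delta/4$, and take $t$ and $\kappa$ from Lemma~\ref{cubegen} with $\alpha$ in place of $\delta$. Let $m$ be the largest multiple of $t$ that is at most $(1-\alpha)\log s$. Then $2^m\ge s^{1-\alpha}/2^t$. Let $\Phi$ be the formula of the generator, let $K=2^{(1-2\alpha)m}$, and take $\gamma$ from Lemma~\ref{count}.

For large $s$, every formula $\Phi\cup W_b$ has the same $(m,2t,\log^2s)$-layout. Apply Lemma~\ref{reduction} to these formulas, making the same choices for all $b$. We get a constant $\epsilon$ that depends only on $\delta$, and sets $S_b$. By Lemma~\ref{unit}, the numbers $\sigma$ and $M$ do not depend on $b$, and the membership of any given point in $S_b$ depends on at most one bit of $b$. So a query to $f_b=S_b^{\vee M}$ can be answered by reading at most $M$ bits of $b$. Since $\sigma\ge|Z|\ge2^m$, we have $M\le s/2^m$. In particular, $f_b$ has $Mk\le s^\delta$ variables when $s$ is large.

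Suppose an $\epsilon$-tester makes at most $s^{1-\delta}$ queries. When it runs on $f_b$, it reads at most $s^{2-4\alpha}/2^m$ bits of $b$. This is at most $K$ for large $s$, because
$$K2^m=2^{(2-2\alpha)m}\ge4^{-t}s^{2-4\alpha+2\alpha^2}.$$
So it accepts with the same probability when $b$ is uniform and when $b$ comes from the generator. By Lemmas~\ref{reduction} and~\ref{count}, this probability is at most $1/3+2^{-R/4}$ in the first case and at least $2/3$ in the second. This is a contradiction.
\end{proof}

\section{An Improved Lower Bound for Small $\epsilon$}\label{small}

In this section we prove Theorem~\ref{two}. We begin with two standard lemmas. The first gives a generator with linear independence, and the second gives it a layout.

\begin{lemma}\label{randgen}
There is a constant $\kappa$ such that, for all large $V$, there is a $(V/100,\kappa)$-generator with $2V$ outputs.
\end{lemma}
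\begin{proof}
Take $V$ inputs, and let each output be the XOR of six inputs chosen independently and uniformly. A set of $j$ outputs sums to zero identically only if its $6j$ choices can be split into equal pairs. This has probability at most $(6j/V)^{3j}$. We have
$$\sum_{1\le j\le V/100}{2V\choose j}\left(\frac{6j}V\right)^{3j}\le\sum_{1\le j\le V/100}\left(\frac{432\,e\,j^2}{V^2}\right)^j\le\sum_{j\ge1}8^{-j}<1.$$
So for some choice, every set of at most $V/100$ outputs is linearly independent, and hence uniform. The circuit has $O(V)$ nodes.
\end{proof}

Bene\v{s}'s theorem~\cite{Ben65} says that, for every permutation $\phi$ of $\{0,1\}^m$, one can find in time $2^{O(m)}$ permutations $\phi_0={\rm id},\phi_1,\ldots,\phi_{2m}=\phi$ such that $\dist(\phi_{i-1}(a),\phi_i(a))\le1$ for all $a$ and $i$.

\begin{lemma}\label{route}
Let $m\ge1$, and let $\Phi$ be a $15$-bounded formula with at most $2^m$ variables and at most $2^m$ clauses. In time $2^{O(m)}$ one can construct a $30$-bounded formula $\Phi'$, over more variables, with an $(m,1,31m)$-layout, such that for every set $W$ of unit clauses on the variables of $\Phi$,
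\begin{enumerate}
\item if $\Phi\cup W$ is satisfiable, then so is $\Phi'\cup W$, and
\item $\unsat(\Phi'\cup W)\ge\unsat(\Phi\cup W)$.
\end{enumerate}
If $\Phi$ has no unit clause, then neither does $\Phi'$.
\end{lemma}
\begin{proof}
Give the variables distinct points of $\{0,1\}^m$, and do the same for the clauses. The bipartite graph of occurrences of variables in clauses has degree at most $15$, so it is a union of $15$ matchings. Extend each matching to a permutation and apply Bene\v{s}'s theorem. Each occurrence of a variable $z$ in a clause $C$ gets a walk of $2m$ steps from the point of $z$ to the point of $C$. Place new variables $z_1,\ldots,z_{2m}$ along this walk, and let $z_0=z$. For each $i$, add two clauses that say $z_{i-1}=z_i$. Then replace $z$ by $z_{2m}$ in $C$.

The resulting formula is $30$-bounded, and each point holds at most $1+15\cdot2m$ variables. A satisfying assignment of $\Phi\cup W$ extends by copying. Now take any assignment for $\Phi'\cup W$. If the original variables violate a clause $C\in\Phi$, then the new version of $C$ or a clause on one of its walks is violated. These sets of clauses are disjoint for different $C$. This proves item 2.
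\end{proof}

We apply Lemma~\ref{embed} to $\Phi'$ with $\lambda=1$, $g=2$, and the least allowed $w$, which is $O(\log m)$. From now on, $\rho=(J+2)B$. There is an absolute constant $c_1$ such that, for large $m$,
\begin{equation}\label{c1}
\mbox{Lemma~\ref{embed} applies for every $k\ge m+c_1\log m$, and it gives $\sigma\le m^{c_1}2^m$.}
\end{equation}

The next lemma takes the place of the direct sum lemma.

\begin{lemma}\label{robust}
Let $H\subseteq\{0,1\}^n$. Suppose every subcube contained in $H$ has fewer than $\rho$ free position coordinates. Suppose also that, for each $a\in\{0,1\}^m$, the set of points of $H$ with position $a$ is a union of at most $L$ subcubes. Then every $s$-term DNF disagrees with $H$ on at least
$$\frac{\dnf(H)-s}{L(m+1)^\rho}$$
points.
\end{lemma}
\begin{proof}
Let $h$ be an $s$-term DNF that disagrees with $H$ on $N$ points. Call a position {\it bad} if it is within distance $\rho$ of the position of one of these points. There are at most $N(m+1)^\rho$ bad positions.

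Let $x\in H$ have a position that is not bad. Then $x$ satisfies some term $T$ of $h$. Every point of $T$ whose position is within distance $\rho$ of the position of $x$ is in $H$. If $T$ had at least $\rho$ free position coordinates, then $\rho$ of them would span a subcube through $x$ that is contained in $H$. So $T$ has fewer than $\rho$ of them, and therefore $T\subseteq H$.

Thus $H$ is the union of the terms of $h$ that are contained in $H$ and at most $L$ subcubes for each bad position. This gives $\dnf(H)\le s+NL(m+1)^\rho$.
\end{proof}

We now show how to hide the points that encode $b$.

\begin{lemma}\label{holes}
Let $S\subseteq\{0,1\}^k$, and let $\omega_1,\omega_1',\ldots,\omega_R,\omega_R'$ be distinct points of $S$ such that $\omega'_j$ is the only neighbor of $\omega_j$ in $S$. Let $y_1,\ldots,y_R\in\{0,1\}^\ell$, and put
$$S^-=S\setminus\{\omega_1,\ldots,\omega_R\},\qquad H=(S\times\{0,1\}^\ell)\setminus\{(\omega_j,y_j):j\in[R]\}.$$
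Then $\dnf(H)=\dnf(S^-)+R\ell$.
\end{lemma}
\begin{proof}
Each set $\{\omega_j\}\times(\{0,1\}^\ell\setminus\{y_j\})$ is a union of $\ell$ subcubes, and the rest of $H$ is $S^-\times\{0,1\}^\ell$. This gives the upper bound.

Now write $H$ as a union of $\dnf(H)$ subcubes. The projection of each of them on the first $k$ coordinates is a subcube of $S$. If this projection contains $\omega_j$, then it is contained in $\{\omega_j,\omega'_j\}$.

Call a subcube {\it special} if it contains one of the $R\ell$ points $(\omega_j,y)$, where $y$ is a neighbor of $y_j$. No subcube contains two of these points. For different $j$ this follows from the projections, and for the same $j$ the subcube would contain $(\omega_j,y_j)$. So there are at least $R\ell$ special subcubes.

A subcube that contains $(\omega'_j,y_j)$ and some point $(\omega_j,y)$ also contains $(\omega_j,y_j)$. Hence $(\omega'_j,y_j)$ is covered by a subcube that is not special. The points of $S^-$ other than the $\omega'_j$ are not in the projection of any special subcube. So the projections of the subcubes that are not special cover $S^-$. After we delete the points $\omega_j$, each of these projections is empty or is a subcube of $S^-$. Therefore $\dnf(S^-)\le\dnf(H)-R\ell$.
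\end{proof}

\begin{proof}[Proof of Theorem~\ref{two}]
Let $c_2=2c_1+\rho+3$, $C=c_1+c_2+2$ and $\theta=\log^{c_2}s$. We first assume that $\log(1/\epsilon)\le\sqrt s$.

\medskip\noindent
{\it The functions.} Let $\ell$ be the largest integer with $\ell2^\ell\le1/(\epsilon\theta)$. Then $1\le\ell\le\log(1/\epsilon)$. Put
$$k=\lceil\log(s/\ell)\rceil,\qquad m=k-\lceil(c_1+1)\log k\rceil.$$
Then $k=\Theta(\log s)$ and $s\le2^k\ell\le2s$.

Take the generator of Lemma~\ref{randgen} with $V=\lfloor2^m/(8\kappa)\rfloor$, and let $R=2V$ and $K=V/100$. Its formula $\Phi$ has at most $2^m$ variables and at most $2^m$ clauses. Let $\Phi'$ be given by Lemma~\ref{route}, and let $S\subseteq\{0,1\}^k$ be the set constructed for $\Phi'$ as in~(\ref{c1}). For $j\in[R]$ and $i\in\{0,1\}$, let $\omega_{j,i}$ be the point that Lemma~\ref{unit} gives for the literal that says $o_j=i$. The set constructed for $\Phi'\cup W_b$ is
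$$S_b=S\setminus\{\omega_{j,b_j}:j\in[R]\}.$$
Let $\sigma$ be the corresponding integer, which does not depend on $b$. For $y=(y_1,\ldots,y_R)\in(\{0,1\}^\ell)^R$, let
$$H_{b,y}=(S\times\{0,1\}^\ell)\setminus\{(\omega_{j,b_j},y_j):j\in[R]\}.$$

By~(\ref{c1}), $\sigma+R\ell\le(k^{c_1}+1)2^m\ell\le2^k\ell/2\le s$. Fix a set $P\subseteq\{0,1\}^{k+\ell}$ of exactly $s-\sigma-R\ell$ points of even weight, with at most $2^{k-m}\ell$ points in each position. Such a set exists, because each position has $2^{k-m+\ell-1}\ge2^{k-m}\ell$ points of even weight and $2^k\ell\ge s$. Define
$$f_{b,y}=(H_{b,y}\times\{00\})\cup(P\times\{11\}).$$
This function has $k+\ell+2\le\log(s/\epsilon)$ variables. The points of $P\times\{11\}$ have no neighbors in $f_{b,y}$. So by Lemma~\ref{holes},
$$\dnf(f_{b,y})=\dnf(S_b)+R\ell+|P|=s+\dnf(S_b)-\sigma.$$

If $b$ is an output of the generator, then $\dnf(S_b)\le\sigma$, and $f_{b,y}$ is an $s$-term DNF for every $y$.

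Let $b$ be uniform. By Lemmas~\ref{count}, \ref{route} and~\ref{embed}, with probability at least $1-2^{-R/4}$ we have $\dnf(S_b)-\sigma\ge\gamma R/B=\Omega(2^m)$. By item~\ref{e2} of Lemma~\ref{embed}, Lemma~\ref{robust} applies to $f_{b,y}$ with $L=2^{k-m+1}\ell$. So for such $b$ and every $y$, the distance of $f_{b,y}$ from every $s$-term DNF is at least
$$\frac{\Omega(2^m)}{2^{k-m+1}\ell\,(m+1)^\rho\,2^{k+\ell+2}}=\Omega\left(\frac1{k^{2c_1+2+\rho}\,\ell2^\ell}\right)>\frac1{\theta\ell2^\ell}\ge\epsilon.$$

\medskip\noindent
{\it The number of queries.} Suppose an $\epsilon$-tester makes $Q\le K2^\ell/40$ queries. We run it on $f_{b,y}$, where $y$ is uniform and independent of $b$. Call a query of the form $(\omega_{j,i},y',00)$ a {\it guess} for $j$, and call it a {\it hit} if $y'=y_j$. A query that is not a hit gets the same answer as it would if no point were removed from $S\times\{0,1\}^\ell$. The answer to a hit for $j$ is determined by $b_j$.

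Fix $b$ and the coins of the tester, and condition on which of the earlier queries were hits. If $j$ has not been hit, then $y_j$ is uniform over the values that have not been guessed for $j$. So each of the first $2^{\ell-1}$ guesses for $j$ is the first hit for $j$ with probability at most $2^{1-\ell}$. At most $Q2^{1-\ell}$ indices get more than $2^{\ell-1}$ guesses. Therefore the expected number of indices that are hit is at most $4Q/2^\ell\le K/10$. By Markov's inequality, more than $K$ indices are hit with probability at most $1/10$.

Consider the following algorithm with access to $b$. It chooses $y$, simulates the tester, and reads $b_j$ when $j$ is hit. It stops and rejects if it would have to read more than $K$ bits. It accepts with probability at least $2/3-1/10$ when $b$ comes from the generator, and with probability at most $1/3+2^{-R/4}$ when $b$ is uniform. These two probabilities must be equal, a contradiction.

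Thus $Q>K2^\ell/40$. We have $K=\Omega(s/(\ell\log^{c_1+1}s))$, and $2^\ell>1/(4\ell\epsilon\theta)$ by the choice of $\ell$. Hence
$$Q=\Omega\left(\frac{s}{\epsilon\,\ell^2\log^{C-1}s}\right),$$
which gives the bound in the theorem.

\medskip\noindent
{\it The case $\log(1/\epsilon)>\sqrt s$.} Here it is enough to prove the bound $\Omega(1/\epsilon)$. Let $n=\lceil\log(s/\epsilon)\rceil$, and greedily choose a set $P\subseteq\{0,1\}^n$ of $4s$ points with pairwise distances at least $3$. In any DNF, each point of $P$ is uncovered, or is a term by itself, or has a covered neighbor. These neighbors are distinct and lie outside $P$. So every $s$-term DNF disagrees with $P$ on at least $3s>\epsilon2^n$ points. The same holds for every shift of $P$. A fixed query lands in a uniformly random shift of $P$ with probability at most $4\epsilon$. So distinguishing such a shift from the zero function takes at least $1/(12\epsilon)$ queries.
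\end{proof}

\section{Hardness of Proper Learning and Testing}

We use the following form of the PCP theorem~\cite{ALMSS98,Fei98}. There is a constant $\gamma>0$ such that every language in NP has a polynomial-time reduction to $5$-bounded formulas $\Phi$, over some set $Z$, in which members give satisfiable formulas and non-members give $\unsat(\Phi)\ge\gamma|Z|$. By taking disjoint copies, we may assume that $|Z|$ is at least the length of the input.

\begin{proof}[Proof of Theorem~\ref{three}]
A proper learning algorithm with error $\epsilon/2$ gives an $\epsilon$-tester~\cite{GGR98}. Run it up to its time bound, and reject unless it outputs an $s$-term DNF. Then estimate the error of this DNF from $O(1/\epsilon^2)$ random points, and accept if the estimate is at most $3\epsilon/4$. A constant number of repetitions restores the confidence. So it is enough to consider testers. Fix a language in NP, and let $\Phi$ be the formula for an input of length $N$.

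For item 1, suppose that for every constant $\epsilon>0$ there is a tester that runs in time $2^{O(\log^\beta(ns))}$. Define $s$ by $\log s=\lceil N^{a/(2\beta)}\rceil$. Then $|Z|\le\poly(N)\le\log^{\beta'}s$ for a constant integer $\beta'$. So $\Phi$ has the trivial $(0,1,\log^{\beta'}s)$-layout. Lemma~\ref{reduction} gives a constant $\epsilon$ and a function $f=S^{\vee M}$ on at most $s^2$ variables. It is an $s$-term DNF if the input is in the language, and it is $\epsilon$-far from every $s$-term DNF otherwise. We can construct $S$, and then answer each query to $f$, in time $\poly(s)$. So the tester decides the language in time $2^{O(\log^\beta s)}=2^{O(N^{a/2})}$. This holds for every language in NP, which contradicts the assumption.

For item 2, let $m=\lceil\log(5|Z|)\rceil$ and $k=m+\lceil c_1\log m\rceil$. Apply Lemma~\ref{route} and then Lemma~\ref{embed}, as in~(\ref{c1}). This takes time $\poly(N)$ and gives $S\subseteq\{0,1\}^k$ and $\sigma$. Let $s=\sigma$, so that $\log s=\Theta(m)$. If $\Phi$ is satisfiable, then $S$ is an $s$-term DNF. Otherwise $\dnf(S)-s\ge\gamma|Z|/B=\Omega(2^m)$. By Lemma~\ref{robust} with $L=2^{k-m}$, the distance of $S$ from every $s$-term DNF is then at least
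$$\frac{\Omega(2^m)}{2^{k-m}(m+1)^\rho\,2^k}=\Omega\left(\frac1{m^{2c_1+\rho}}\right)>\frac2{\log^Cs},$$
for $C=2c_1+\rho+1$ and large $N$. So a polynomial-time tester or proper learning algorithm for $\epsilon=1/\log^Cs$ would put the language in BPP.
\end{proof}

\end{document}
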